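# The Heavy-Traffic Price of Acyclic Routing in Interconnected Queues

Claude

*Autonomous unpublished manuscript*

Abstract— **We study speed scaling and load balancing for $M$ servers with bounded speeds and a holding cost equal to the number of demands. Lim and Tang showed that, under a strict triangle inequality for routing costs, optimal routing is acyclic and bipartite in each state. We determine what is lost when one acyclic graph must serve for all states. Suppose that its paths may contain at most $k$ servers, where $2\le k\le M$. In the heavy-traffic limit, taken with $M$ fixed, the worst-case ratio to the optimal cost is $\Theta(M/k+(\log M)^{5/2})$. Thus a fixed division into sources and sinks loses a factor $\Theta(M)$, while a fixed ordering of the servers loses $\Theta((\log M)^{5/2})$. The lower bound is attained by identical servers. The upper bound allows arbitrary top speeds, effort costs and routing costs. For identical servers we also find the exact heavy-traffic cost of the best acyclic policy. The exponent $5/2$ comes from up-right matching of random points.**

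## I. Introduction

Heavily loaded servers perform best when a server that runs out of work can be given work from any other. This requires demands to travel in different directions at different times. A simpler design arranges the servers in tiers and passes work in one direction only, but it can leave a processor idle while demands wait elsewhere. There is therefore a tradeoff between the number of tiers and congestion.

This paper is motivated by a structural theorem of Lim and Tang [1]. They minimize the sum of holding, effort and routing costs in a network of $M$ speed-scalable servers. Under a strict triangle inequality, they prove that in every state each router is a source or a sink, but not both. The sources and sinks may change with the state. We ask how far this theorem can be strengthened by fixing the graph once and for all.

Earlier work suggests that a fixed acyclic graph is of little use. With enough flexibility, heavily loaded servers behave as one pooled server [2], [3], [4]. One-way links between equally loaded servers violate the pooling condition of those works. Under MaxWeight scheduling such links are redundant, and the total queue is proportional to the number of pooled components [5]. First-come-first-served systems also decompose into components [6], and each critical subsystem contributes one exponential term to the total queue [7]. For $M$ identical servers in a fixed order, these policies lose a factor of order $M$, as does not routing at all. With unbounded speeds and power-law effort costs, on the other hand, static routing is within a constant factor of optimal [8], [9]. The bounded speed sets of [1] are thus essential here.

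We optimize over both the graph and the policy. Let $\Pi(M,k)$ be the worst-case heavy-traffic ratio between the best cost with $k$ tiers and the unrestricted optimum, when the holding cost is the number of demands. We prove that

$$\Pi(M,k)=\Theta\!\left(\frac Mk+\log^{5/2}M\right),\qquad 2\le k\le M. \tag{1}$$

One-way links can therefore reduce the loss from linear to polylogarithmic, but no policy reduces it to a constant. On the order of $M/\log^{5/2}M$ tiers are necessary and sufficient for the full benefit. The main outside tool is the estimate of Shor [11], Leighton and Shor [12], and Rhee and Talagrand [13] for the up-right matching problem of [10]. Its factor $\log^{3/4}M$ is squared when fluctuations are balanced against spare capacity, and the result is then added over $\log M$ scales.

Section II describes the model, and Section III proves the lower bound. Section IV studies virtual systems in which waiting demands can be moved, and shows how a router can imitate them. Section V uses these systems to prove the upper bound. Section VI gives the exact acyclic cost for identical servers, and Section VII concludes.

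## II. Model Formulation

We use the model of [1]. Demands arrive at server $i\in\{1,\dots,M\}$ as a Poisson process $A_i$ of rate $\lambda_i$. Workloads are independent, exponential with mean 1, and unknown to the controller. Processor $i$ chooses its speed from a compact subset of $[0,\infty)$ that contains $0$ and has largest element $\mu_i>\lambda_i$.

There are three costs. Speed $x$ costs $c_i(x)$ per unit time, where $c_i$ is finite and nondecreasing with $c_i(0)=0$. A demand arriving at $i$ is assigned at once and for good to a processor $j$, at a cost $d_{ij}\in[0,\infty)$, with $d_{ii}=0$. This is the form of routing in equation (12) of [1]. The holding cost is $h_i(n)=n$, the datacenter case of [1].

The system starts empty, and $N(t)$ is the total number of demands. A policy $\pi$ may be randomized and may depend on the past. Section VIII-B shows that our results are unchanged if only stationary policies are allowed. Let $z(\pi)$ and $\bar N(\pi)$ be the upper limits of the time averages of the expected cost rate and of $\mathbb E N(t)$. Then

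$$\bar N(\pi)\le z(\pi)\le \bar N(\pi)+\sum_i\Big(c_i(\mu_i)+\mu_i\max_j d_{ij}\Big). \tag{2}$$

A policy *uses* a directed graph $G$ if it sends a demand from $i$ to $j\ne i$ only when $(i,j)\in G$. It has *depth at most $k$* if it uses an acyclic graph whose directed paths have at most $k$ vertices. The transitive closure has the same depth, so relaying through several routers is covered. Depth 1 means no routing, depth 2 means fixed sources and sinks, and depth $M$ means any fixed acyclic graph.

Let $z^*$ be the infimum of $z(\pi)$ over all policies, and let $z_k$ be the infimum over policies of depth at most $k$. The graph may be chosen with knowledge of all parameters. A *heavy-traffic family* has

$$\lambda_i=\mu_i-\varepsilon\theta_i,\qquad \theta_i>0,$$

where $\varepsilon\downarrow0$ and all other data are fixed. The last term of (2) is then a constant. We define

$$\Pi(M,k)=\sup\ \limsup_{\varepsilon\downarrow0}\frac{z_k}{z^*},$$

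where the supremum is over all such families with $M$ servers. We speak of *identical servers* when $\mu_i=\theta_i=1$ for all $i$. Their effort and routing costs remain arbitrary.

We represent service by *tokens*. Processor $i$ receives a Poisson stream of tokens at rate $\mu_i$. If it is busy and runs at speed $x$, a token completes a demand with probability $x/\mu_i$. The policies we construct run at full speed whenever there is work. They observe tokens at busy processors as completions, and simulate the tokens at idle ones.

Throughout, $Y(s,t]=Y(t)-Y(s)$ and $\tilde Y=Y-\mathbb EY$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $\Theta(\cdot)$ are absolute. Constants in $O(\cdot)$ may depend on the network, but not on $\varepsilon$ or on time.

## III. Lower Bound

Let $X_i$ count arrivals minus tokens at server $i$. Call $\mathbf t\in[0,\infty)^M$ *$G$-monotone* if $t_j\ge t_i$ for every $(i,j)\in G$. If $G$ is acyclic, we can number the servers so that all arcs lead to lower numbers. Every nonincreasing $\mathbf t$ is then $G$-monotone.

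*Lemma 1:* Every policy $\pi$ that uses $G$ satisfies
$$\bar N(\pi)\ge \mathbb E\sup_{\mathbf t\ G\text{-monotone}}\ \sum_i X_i(t_i).$$

*Proof:* Fix $T$ and a $G$-monotone $\mathbf t\in[0,T]^M$. For each $i$, mark the demands that arrive at $i$ during $(T-t_i,T]$. A marked demand at processor $j$ arrived after $T-t_j$. If it has left by time $T$, it used a token of $j$ from $(T-t_j,T]$. Hence
$$N(T)\ge\sum_iX_i(T-t_i,T]$$
for all such $\mathbf t$ simultaneously. Take the supremum and the expectation, reverse time, and let $T\to\infty$ by monotone convergence. ■

To estimate this supremum, call a set of cells of the $m\times m$ grid a *staircase* if it has the form $\{(i,p):p\le p_i\}$ with $m\ge p_1\ge\dots\ge p_m\ge0$. Put independent standard normal variables in the cells. Let $\Phi_m$ be the expected maximum of their sum over a staircase. The next lemma is a Gaussian form of the up-right matching theorem. It is derived from that theorem in Section VIII-A.

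*Lemma 2:* $\Phi_m=\Theta\big(m\log^{3/4}(2m)\big)$ for $m\ge1$.

We also use the mean central limit theorem in the form of [14]. A sum of independent centered variables $\xi_l$ with total variance $\sigma^2$ can be coupled to an $\mathcal N(0,\sigma^2)$ variable with mean absolute error at most $\sum_l\mathbb E|\xi_l|^3/\sigma^2$. Since $X_i$ has jumps $\pm1$, cutting time into ever shorter pieces gives the following.

**(N)** Every increment of $\tilde X_i$ can be coupled to a centered normal variable of the same variance, with mean absolute error at most 1.

The resulting lower bound does not require a limit in $\varepsilon$.

*Theorem 1:* For $M\ge2$ identical servers, $1\le k\le M$ and $0<\varepsilon\le1/2$,
$$z_k\ge\frac c\varepsilon\left(\frac Mk+\log^{5/2}M\right).$$

*Proof:* Fix a policy of depth at most $k$ and its graph $G$. We have $X_i(t)=\tilde X_i(t)-\varepsilon t$, and $\tilde X_i(t)$ has variance $(2-\varepsilon)t\ge t$. The departure rate is at most $N(t)$, so
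$$\bar N\ge M(1-\varepsilon)\ge M/2. \tag{3}$$

We first prove the term $M/k$. The *level* of a server is the number of vertices on a longest path that starts there. Let $w_r$ be the number of servers at level $r$, for $1\le r\le k$. For a constant $a>0$, put
$$\delta_r=\Big(\frac{aw_r}{\varepsilon M}\Big)^2,\qquad \tau_r=\delta_r+\dots+\delta_k,\qquad\tau_{k+1}=0.$$
For a server $i$ at level $r$, choose $t_i\in\{\tau_{r+1},\tau_r\}$ to maximize $\tilde X_i(t_i)$. Arcs lead to lower levels, so $\mathbf t$ is $G$-monotone. By (N),
$$\mathbb E\tilde X_i(t_i)=\mathbb E\big(\tilde X_i(\tau_{r+1},\tau_r]\big)^+\ge\sqrt{\delta_r/(2\pi)}-1.$$
Also $\varepsilon\sum_it_i\le\varepsilon M\tau_1$. Take $a=1/\sqrt{8\pi}$. Lemma 1 and $\sum_rw_r^2\ge M^2/k$ give
$$\bar N\ge\Big(\frac a{\sqrt{2\pi}}-a^2\Big)\frac{\sum_rw_r^2}{\varepsilon M}-M\ge\frac{M}{8\pi k\varepsilon}-M. \tag{4}$$

We next prove the logarithmic term. We may assume $M\ge16$, since otherwise that term is at most a constant times $M/k$. Number the servers so that arcs lead to lower numbers, and let $J=\lfloor\frac14\log_2M\rfloor$. For $J\le j<2J$, block $j$ consists of the $m=2^j$ servers with $2^j\le i<2^{j+1}$. With a new constant $a>0$, put
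$$T_j=\frac{a^2J^{3/2}}{2^j\varepsilon^2}.$$

In block $j$, take $t_i=T_j(1+p_i/m)$, where the integers $p_i\in[0,m]$ are nonincreasing and maximize the block's sum of $\tilde X_i(t_i)$. Put $t_i=2T_J$ for $i<2^J$ and $t_i=0$ for $i\ge2^{2J}$. The whole vector is nonincreasing because $2T_{j+1}=T_j$.

Apart from the centered term $\sum_i\tilde X_i(T_j)$, the sum for block $j$ is a maximum over staircases. Its $m^2$ cells hold independent increments with a common variance of at least $T_j/m$. By (N) and Lemma 2, its mean is at least
$$\sqrt{T_j/m}\;\Phi_m-m^2\ge c_0aJ^{3/2}/\varepsilon-4^j$$
for an absolute constant $c_0>0$. Servers outside the blocks contribute mean zero to $\sum_i\tilde X_i(t_i)$. Furthermore,
$$\varepsilon\sum_it_i\le2(J+1)a^2J^{3/2}/\varepsilon\le4a^2J^{5/2}/\varepsilon,\qquad\sum_{j<2J}4^j\le M.$$
With $a=c_0/8$, Lemma 1 gives
$$\bar N\ge\frac{c_0^2J^{5/2}}{16\varepsilon}-M. \tag{5}$$
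By (3), $\bar N+M\le3\bar N$. The theorem now follows from (2), (4) and (5). ■

## IV. Structural Properties of Virtual Systems

### A. Tracking

Policies are easier to design when waiting demands can be moved. We show that, in heavy traffic, such moves can be imitated by rerouting later arrivals. Imitating an ideal system is a familiar device; see, for example, [15].

Fix $\delta\in(0,1)$. By independent coin flips, split the tokens of server $i$ into a *reserve* stream $R_i$ of rate $\delta\varepsilon\theta_i$ and an *ordinary* stream $S_i$. In all constructions below, $X_i=A_i-S_i$. Its drift is $-(1-\delta)\varepsilon\theta_i$.

A *virtual system on $G$* is a vector $V(t)$ of queue lengths, initially zero, that depends only on the past of $(A,S)$. An arrival at $i$ adds a demand to $V_i$. An ordinary token of $i$ removes at most one demand from $V_i$. At these events, demands may also be *transferred* instantly along arcs of $G$. If a token of $i$ removes a demand held at $j\neq i$, we count this as a transfer from $j$ to $i$ followed by a removal. We write $|V|=\sum_iV_i$.

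For a time interval $I$, let $\nu(I)$ be the number of events of $(A,S)$ in $I$. Let $\Omega(I)$ be the sum over $i$ of the largest absolute increment of $X_i$ on a subinterval of $I$. We call the transfers *sparse* if there are a constant $C_0$ and a function $b(\varepsilon)\to\infty$ such that:

(a) each event causes at most one transfer;

(b) every interval with $\nu(I)<b(\varepsilon)$ contains at most $C_0\Omega(I)$ transfers.

*Lemma 3:* Suppose that a virtual system on $G$ has sparse transfers. For all small $\varepsilon$, some full-speed policy using $G$ satisfies
$$\mathbb EN(t)\le\mathbb E|V(t)|+O(\log(1/\varepsilon))$$
uniformly in $t$. The implied constant may depend on $\delta$ and $C_0$.

*Proof:* The controller simulates $V$. A transfer from $i$ to $j$ appends an order naming $j$ to a list at router $i$. A real demand that arrives at $i$ and finds the list nonempty is sent where the oldest order says, and that order is deleted. Otherwise the demand stays at $i$. An order created by the same arrival is appended afterwards. Let $D(t)$ be the total number of pending orders.

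We first bound $D$. Cut time into slots of length $\ell$. The number of transfers in slot $p$ is at most
$$Z_p=C_0\Omega+\nu\,\mathbf 1\{\nu\ge b(\varepsilon)\},$$
with $\Omega$ and $\nu$ evaluated on that slot. Let $a_{ip}$ be the number of arrivals at $i$ in the slot. The pairs $(Z_p,a_{ip})$ are i.i.d. in $p$. Both entries are at most $(C_0+1)\nu$, so for fixed $\ell$ their exponential moments are bounded uniformly in $\varepsilon$.

Doob's inequality gives $\mathbb E\Omega=O(\sqrt\ell+\varepsilon\ell)$, whereas $\mathbb Ea_{ip}=\lambda_i\ell$. We can therefore fix $\ell$ so that $\mathbb E(Z_p-a_{ip})\le-1$ for all $i$ and all small $\varepsilon$. By Taylor expansion, there is an $\eta>0$, independent of $\varepsilon$, such that
$$\mathbb Ee^{\eta(Z_p-a_{ip})}\le1-\eta/2.$$

Suppose that list $i$ is nonempty at a time in slot $p$ and last became nonempty in slot $q$. Its length is then at most
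$$\sum_{r=q}^pZ_r-\sum_{r=q+1}^{p-1}a_{ir}.$$
The exponential moments of these bounds, with exponent $\eta$, decay geometrically in $p-q$. Sum them over $q$, and combine the $M$ lists by convexity. With $\eta'=\eta/M$ we obtain, uniformly in $p$,
$$\mathbb E\exp\Big(\eta'\max_{t\in\text{slot }p}D(t)\Big)=O(1). \tag{6}$$

Now let $Y_j$ count the real demands sent to processor $j$, minus $S_j$. Let $\Lambda_j$ count the ordinary tokens of $j$ that remove no virtual demand. Then
$$Y_j=V_j-\Lambda_j+(\text{orders pending at }j)-(\text{pending orders naming }j).$$
Since $\Lambda_j$ is nondecreasing, the real queue length satisfies
$$Q_j(t)=\max_{s\le t}\big(Y_j(s,t]-R_j(s,t]\big)\le V_j(t)+D(t)+\max_{s\le t}\big(D(s)-R_j(s,t]\big).$$

The process $R_j$ is independent of $D$. Split the last maximum by slots and use (6). Its exponential moment with exponent $\eta'$ is at most
$$O(1)\sum_{r\ge0}\exp\big(-(1-e^{-\eta'})\,\delta\varepsilon\theta_j\ell\,(r-1)^+\big)=O(1/\varepsilon).$$
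By Jensen's inequality its mean is $O(\log(1/\varepsilon))$. Summing over $j$ proves the lemma. ■

### B. Cascades

A *cascade* is a row of queues $1,\dots,K$, initially empty, each of which receives demands and tokens. A token removes a demand from its queue if it can, and is otherwise passed to the next queue. Tokens passed on by queue $K$ are lost. This is the analogue of the greedy rule for up-right matching [10], [11].

Let $Y_r$ count the demands minus the tokens that queue $r$ receives from outside the cascade. Let $P_r$ count the tokens that it passes on.

*Lemma 4:* The total content of a cascade at time $T$ is
$$\max_{0\le s_1\le\dots\le s_K\le T}\ \sum_rY_r(s_r,T].$$
On any interval, $P_r$ grows by at most the sum over $q\le r$ of the largest decrease of $Y_q$ on a subinterval.

*Proof:* Queue $r$ has net input $Y_r-P_{r-1}$, where $P_0=0$. The reflection formula gives
$$P_r(T)=\max_{s\le T}\big(P_{r-1}(s)-Y_r(s)\big).$$
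Iterate this, and note that the total content is $\sum_rY_r(T)+P_K(T)$. This proves the first claim. The same formula gives
$$P_r(s,t]\le P_{r-1}(s,t]+\max_{s\le u\le t}\big(-Y_r(s,u]\big),$$
and the second claim follows by induction. ■

### C. Private Queues

A *private queue with limit $b$* at server $i$ is driven only by $A_i$ and $S_i$, and holds at most $b-1$ demands. An arrival that finds it full *overflows*. A token that finds it empty is *released*.

During an interval with fewer than $b-1$ events, the queue cannot be both empty and full, so it is reflected at one end only. This gives the following.

**(P)** On such an interval, the number of overflows plus the number of released tokens is at most the largest absolute increment of $X_i$ on a subinterval.

*Lemma 5:* Let $U$ count the overflows of a private queue with limit $b$ at server $i$, and let $m\ge\max(1,\mu_i)$. For all $s,u\ge0$,
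$$\mathbb E\exp\big(U(s,s+u]/b\big)\le\exp\big(m(1/2+3u/b^2)\big).$$

*Proof:* Let $Q$ be the queue length and let $f(q)=q(q+1)/(2b)$, so that $0\le f(Q)\le b/2$. In state $q$, an arrival raises $(U+f(Q))/b$ by $x=(q+1)/b^2$, even if it overflows. A token lowers it by $y=q/b^2$. Both $x$ and $y$ are at most $1/b$.

The ordinary token rate $\sigma$ satisfies $\lambda_i\le\sigma\le m$. Hence
$$\lambda_i(e^x-1)+\sigma(e^{-y}-1)\le\sigma(x-y+x^2+y^2/2)\le3m/b^2.$$
Therefore $\exp\big((U(t)+f(Q(t)))/b-3mt/b^2\big)$ is a supermartingale, which gives the claim. ■

Private queues also give a short proof, for this model, of the standard resource pooling limit [2], [3], [4].

*Lemma 6:* In every heavy-traffic family, $\varepsilon z^*\to\sum_i\mu_i/\sum_i\theta_i$.

*Proof:* Lemma 1 with all $t_i$ equal gives the $M/M/1$ bound $z^*\ge\sum_i\lambda_i/(\varepsilon\sum_i\theta_i)$.

For the converse, give each server $i\ge2$ a private queue with limit $b=\lceil\varepsilon^{-1/2}\rceil$. Send all overflows and released tokens to an unlimited queue at server 1. Transfers are sparse by (P). If $F$ is the total private content, then server 1 has net input $\sum_iX_i-F$. Hence
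$$|V(T)|\le\max_{s\le T}\sum_iX_i(s,T]+Mb.$$
The maximum has mean at most $\sum_i\lambda_i/((1-\delta)\varepsilon\sum_i\theta_i)$. Apply Lemma 3 and (2), let $\varepsilon\downarrow0$, and then let $\delta\downarrow0$. ■

## V. Upper Bound

### A. A Brownian Constant

For independent standard Brownian motions $B_i$, define
$$\kappa_n=\mathbb E\sup_{t_1\ge\dots\ge t_n\ge0}\ \sum_{i=1}^n\big(\sqrt2B_i(t_i)-t_i\big). \tag{7}$$
This is nondecreasing in $n$, since additional times can be set to zero.

*Lemma 7:* $\kappa_n\le C\log^{5/2}(2n)$.

*Proof:* Let
$$H_m(s)=\max_{s\ge t_1\ge\dots\ge t_m\ge0}\ \sum_{i=1}^m\sqrt2B_i(t_i).$$
It is nonnegative and nondecreasing in $s$, and it has the law of $\sqrt s\,H_m(1)$.

To bound $H_m(1)$, round each $t_i$ down to a point of $\{0,1/m,\dots,(m-1)/m\}$. There are at most $4^m$ rounded vectors. For each one, the reflection principle bounds the rounding error by $\sqrt{2/m}$ times a sum of $m$ independent copies of $|g|$, where $g$ is standard normal. Since $\mathbb Ee^{|g|}<4$, the largest of these sums has mean at most $m\log16<3m$. Thus
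$$\mathbb EH_m(1)\le\sqrt{2/m}\,(\Phi_m+3m).$$
Each sum in the definition of $H_m(1)$ has variance at most $2m$. Gaussian concentration [16, Appendix A.2] and Lemma 2 now give
$$\alpha:=\big(\mathbb EH_m(1)^3\big)^{1/3}\le\mathbb EH_m(1)+C\sqrt m\le C\sqrt m\log^{3/4}(2m).$$

Put $s_0=\alpha^2/m^2$. Split $[s_0,\infty)$ into dyadic intervals and use $(x-y)^+\le x^3/y^2$. This gives
$$\mathbb E\sup_{s\ge0}\Big(H_m(s)-\frac{ms}2\Big)\le\alpha\sqrt{s_0}+\sum_{l\ge0}\frac{\alpha^3(2^{l+1}s_0)^{3/2}}{(m2^{l-1}s_0)^2}\le\frac{C\alpha^2}m\le C\log^{3/2}(2m). \tag{8}$$

It suffices to treat $n=2^{J+1}-1$. Every nonincreasing $\mathbf t$ satisfies $\sum_it_i\ge\sum_{j=0}^J2^{j-1}t_{2^j}$. Apply (8) to each block $2^j\le i<2^{j+1}$, with $m=2^j$ and $s=t_{2^j}$. We get $\kappa_n\le C\sum_{j=0}^J(j+1)^{3/2}$, as required. ■

*Lemma 8:* Let $X_1,\dots,X_l$ be independent. Suppose that $X_i$ is the difference of two independent Poisson processes whose rates tend to $\mu_i$ as $\varepsilon\downarrow0$. Let $m_i\ge\mu_i$ be positive integers with sum $n$, and fix $a>0$. Then
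$$\lim_{\varepsilon\downarrow0}\ \varepsilon\,\mathbb E\sup_{t_1\ge\dots\ge t_l\ge0}\ \sum_i\big(\tilde X_i(t_i)-a\varepsilon m_it_i\big)\le\kappa_n/a,$$
with equality if $\mu_i=m_i=1$ for all $i$.

*Proof:* The processes $\xi_i(t)=\varepsilon\tilde X_i(t/\varepsilon^2)$ converge weakly to $\sqrt{2\mu_i}B_i$ on bounded intervals. By the exponential martingale inequality, $Z=\sum_i\sup_t(\xi_i(t)-at/2)$ has an exponential tail, uniformly for small $\varepsilon$. The same holds for its Brownian counterpart.

The rescaled objective $\sum_i(\xi_i(t_i)-am_it_i)$ vanishes at $\mathbf t=\mathbf0$ and is at most $Z-at_1/2$. Its supremum is thus uniformly integrable, and it equals the supremum over $t_1\le H$ whenever $Z\le aH/2$. Letting first $\varepsilon\downarrow0$ and then $H\to\infty$ shows that the limit is
$$\mathbb E\sup_{t_1\ge\dots\ge t_l\ge0}\ \sum_i\big(\sqrt{2\mu_i}B_i(t_i)-am_it_i\big).$$

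By Jensen's inequality, adding independent centered noise can only increase this quantity. We may therefore replace $\sqrt{\mu_i}B_i$ by a sum of $m_i$ independent standard Brownian motions. Giving each of them its own time, in one nonincreasing sequence, increases it again. Brownian scaling yields $\kappa_n/a$. Neither step changes anything when all $\mu_i=m_i=1$. ■

### B. Layered Policies

A cascade through all servers has depth $M$. To reduce the depth, we keep only a few servers in the cascade and place layers of private queues between them.

*Lemma 9:* Consider a group of servers with $\lambda_i=\mu_i-\varepsilon m_i$, where the *weights* $m_i\ge\mu_i$ are positive integers. Suppose that the total weight $n$ is at most $K^2$, where $K$ is a positive integer. Then there are full-speed policies of depth at most $2K$ for this group with
$$\limsup_{\varepsilon\downarrow0}\varepsilon\bar N\le C\Big(\frac nK+\log(2K)\log(2n)+\log^{5/2}(2n)\Big).$$

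*Proof:* We choose the layers, define a virtual system, and then bound its content.

*Layers.* Represent the servers by consecutive half-open intervals of lengths $m_i$ that cover $[0,n)$. Put $a=n/K^2\le1$. A server is a *hub* if its interval contains one of the points $aq^2$, $q=0,\dots,K-1$. The first server is a hub. Number the hubs $r=1,\dots,K'$, where $K'\le K$.

*Layer $r$* consists of the servers after hub $r$ and before the next hub, if there is one. Let $w_r$ be its weight. Let $W_r$ be the weight of all servers up to and including hub $r$. If $aq^2$ is the last chosen point in hub $r$, then
$$w_r\le a(2q+1),\qquad W_r\ge\max(1,aq^2)\ge a\max(1,q)^2.$$
Different hubs have different $q$, so
$$\sum_r\frac{w_r^2}{W_r}\le\frac{9n}K,\qquad\sum_r\frac{w_r}{W_r}\le C\log(2K). \tag{9}$$

*Virtual system.* Take $\delta=1/2$, so that $X_i$ has drift $-\varepsilon m_i/2$. Each server of layer $r$ has a private queue with limit
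$$b_r=\Big\lceil\frac{32w_r}{\varepsilon W_r}\Big\rceil.$$
The overflows of layer $r$, counted by $U_r$, go to hub $r$. Its released tokens, counted by $L_r$, go to hub $r+1$, or are lost if $r=K'$. The hubs form a cascade with inputs
$$Y_r=X_{\text{hub }r}+U_r-L_{r-1},\qquad L_0=0.$$

Every transfer moves a demand to a strictly earlier entry of the list hub 1, layer 1, hub 2, layer 2, and so on. The depth is therefore at most $2K$. Each event causes at most one transfer, and each transfer involves an overflow, a released token, or a token passed on by a hub. By (P) and Lemma 4, an interval $I$ contains at most $(K+1)\Omega(I)$ transfers if $\nu(I)<b_r-1$ for every nonempty layer $r$. Thus transfers are sparse.

*Content.* The content of layer $r$ is
$$F_r=\sum_{i\in\text{layer }r}X_i-U_r+L_r,\qquad0\le F_r\le w_rb_r.$$
Given $0\le s_1\le\dots\le s_{K'}\le s_{K'+1}=T$, put $t_i=T-s_r$ for hub $r$, and $t_i=T-s_{r+1}$ for the servers of layer $r$. This vector is nonincreasing. Substituting the formulas for $Y_r$ and $F_r$ gives
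$$\sum_rY_r(s_r,T]+\sum_rF_r(T)=\sum_iX_i(T-t_i,T]+\sum_rU_r(s_r,s_{r+1}]+\sum_rF_r(s_{r+1}).$$
By Lemma 4, the maximum of the left side is $|V(T)|$. We also have
$$\sum_im_it_i=\sum_rW_r(s_{r+1}-s_r),\qquad\sum_im_it_i\ge\sum_rw_r(T-s_{r+1}).$$
Use half of the drift of the $X_i$ to pay for the overflows. This yields
$$|V(T)|\le\max_{T\ge t_1\ge t_2\ge\cdots\ge0}\sum_i\Big(\tilde X_i(T-t_i,T]-\frac{\varepsilon m_it_i}4\Big)+\sum_r(\Gamma_r+w_rb_r), \tag{10}$$
where
$$\Gamma_r=\sup_{0\le s\le s'\le T}\Big(U_r(s,s']-\frac\varepsilon8W_r(s'-s)-\frac\varepsilon8w_r(T-s')\Big).$$

*Overflows.* An empty layer has $\Gamma_r=0$. Fix a nonempty layer and drop its index. Given $s\le s'$, let $p=\lfloor(T-s')/b^2\rfloor$ and $q=\lfloor(s'-s)/b^2\rfloor$. Then $(s,s']$ lies in the deterministic interval
$$\big(T-(p+q+2)b^2,\ T-pb^2\big]\cap(0,T].$$
The private queues are independent, and $\varepsilon Wb/8\ge4w$. Lemma 5 therefore gives
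$$\mathbb Ee^{\Gamma/b}\le\sum_{p,q\ge0}\exp\Big(\frac w2+3w(q+2)-4wq-\frac{\varepsilon wb}8p\Big)\le4n\,e^{7w}.$$
The last step uses $w\ge1$ and $\varepsilon wb/8\ge4w^2/W\ge1/n$. By Jensen's inequality, $\mathbb E\Gamma\le b(7w+\log4n)$.

Finally, apply Lemma 8 to the first term of (10), after reversing time. Since $\varepsilon b_r\to32w_r/W_r$,
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon\sup_T\mathbb E|V(T)|\le4\kappa_n+32\sum_r\frac{w_r}{W_r}\big(8w_r+\log4n\big).$$
Inequality (9), Lemma 7 and Lemma 3 complete the proof. ■

A general network is reduced to such groups by one round of static routing.

*Theorem 2:* For $2\le k\le M$ and every heavy-traffic family with $M$ servers,
$$\limsup_{\varepsilon\downarrow0}\frac{z_k}{z^*}\le C\left(\frac Mk+\log^{5/2}M\right).$$

*Proof:* By (2) and Lemma 6, only $\bar N$ affects the limit. Choose the unit of time so that $\sum_i\mu_i=M$. Put $m_i=\lceil\mu_i\rceil$ and $n=\sum_im_i\le2M$. Rescale $\varepsilon$ by a constant so that $\sum_i\theta_i=n$. Lemma 6 then gives $\varepsilon z^*\to M/n\ge1/2$.

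Let $\mathcal S=\{i:\theta_i<m_i\}$, and let $\mathcal T$ be its complement. We have
$$\sum_{i\in\mathcal S}(m_i-\theta_i)=\sum_{j\in\mathcal T}(\theta_j-m_j).$$
For small $\varepsilon$, independent coin flips can therefore divert rate $\varepsilon(m_i-\theta_i)$ from each $i\in\mathcal S$ and deliver rate $\varepsilon(\theta_j-m_j)$ to each $j\in\mathcal T$. Treat a diverted demand as an arrival at its new server. The resulting streams are independent and Poisson, with rates $\mu_i-\varepsilon m_i$.

We now control $\mathcal S$ and $\mathcal T$ separately, each with depth at most $\lfloor k/2\rfloor$. No arc leads from $\mathcal T$ to $\mathcal S$, so the total depth is at most $k$. If $k<4$, we use no further routing and obtain
$$\varepsilon\bar N\le\sum_i\mu_i/m_i\le M\le3M/k.$$

If $k\ge4$, put $K=\lfloor k/4\rfloor\ge k/8$. When $n\le K^2$, apply Lemma 9 to each nonempty side. This gives the required bound, because $K\le M$ and $n\le2M$.

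When $n>K^2$, let each server of weight above $K^2$ work alone. There are fewer than $n/K^2$ such servers, and each adds at most 1 to $\varepsilon\bar N$. Scan the other servers of each side in any order, and open a new group whenever the current weight would exceed $K^2$. Two consecutive groups together weigh more than $K^2$, so each side has at most $3n/K^2$ groups. By Lemma 9, each group adds at most $CK$ to $\limsup\varepsilon\bar N$. The total is at most $Cn/K\le CM/k$. ■

*Corollary 1:* Equation (1) holds for all $2\le k\le M$.

*Proof:* Theorem 2 is the upper bound. For identical servers, Lemma 6 gives $\varepsilon z^*\to1$, so Theorem 1 is the lower bound. ■

## VI. Example with Identical Servers

For identical servers and unrestricted depth, the cascade formula matches the bound of Lemma 1. This determines the heavy-traffic cost exactly.

*Theorem 3:* For $M\ge2$ identical servers,
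$$\lim_{\varepsilon\downarrow0}\varepsilon z_M=\lim_{\varepsilon\downarrow0}\frac{z_M}{z^*}=\kappa_M=\Theta(\log^{5/2}M).$$

*Proof:* Lemma 1, applied to nonincreasing vectors, and Lemma 8 with $a=1$ give $\liminf\varepsilon z_M\ge\kappa_M$.

For the converse, let all servers form one virtual cascade with $Y_i=X_i$. Transfers lead to lower numbers. By Lemma 4, an interval $I$ contains at most $M\Omega(I)$ of them, so they are sparse. Lemmas 3, 4 and 8, together with (2), give $\limsup\varepsilon z_M\le\kappa_M/(1-\delta)$. Now let $\delta\downarrow0$.

The limit of the ratio follows from Lemma 6. The order of $\kappa_M$ follows from Theorem 1 and Lemma 7. ■

Table I collects the results. They hold in particular when all off-diagonal routing costs equal the same $d>0$, so that the strict triangle inequality of [1] is satisfied.

TABLE I. OPTIMAL COST MULTIPLIED BY $\varepsilon$, FOR $M$ IDENTICAL SERVERS AS $\varepsilon\downarrow0$

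| Routing graph | Scaled cost |
|---|---|
| Unrestricted | $1$ |
| Fixed and acyclic | $\kappa_M=\Theta(\log^{5/2}M)$ |
| Fixed, depth at most $k$ | $\Theta(M/k+\log^{5/2}M)$ |
| Fixed sources and sinks | $\Theta(M)$ |
| No routing | $M$ |

## VII. Conclusion

The acyclic and bipartite structure found in [1] cannot be made independent of the state, even up to a constant factor in cost. With holding cost $h_i(n)=n$, the worst-case heavy-traffic loss from $k$ fixed tiers is $\Theta(M/k+\log^{5/2}M)$. Identical servers are the worst case up to a constant factor.

Two extensions remain open. Our lower bound holds at every load in $[1/2,1)$, but our upper bounds take the heavy-traffic limit with $M$ fixed. It would be useful to have an upper bound that is uniform in both parameters. We have also not treated holding costs that are nonlinear or that differ between servers.

## VIII. Appendix

### A. Gaussian Staircases

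We prove Lemma 2. Place $n$ independent uniform points in the unit square, and give them independent fair signs. An up-right matching pairs minus points with plus points above them and to their right. The theorem of [11], [12], [13] states that a maximum such matching leaves $\Theta(\sqrt n\log^{3/4}n)$ points unmatched in expectation, for $n\ge2$.

A *down-set* is a subset of the square that is closed under decreasing either coordinate. By the deficiency form of Hall's theorem, the number of unmatched plus points is the largest sum of signs over a down-set. Its mean, $\Delta_n$, equals the mean number of unmatched minus points. Hence
$$\Delta_n=\Theta\big(\sqrt n\log^{3/4}(2n)\big),\qquad n\ge1. \tag{11}$$

Divide the square into $m\times m$ cells. For a random array $\xi$ indexed by the cells, let $\Phi(\xi)$ be the expected maximum staircase sum. The maximum is a convex and positively homogeneous function of the array. For an array $g$ of independent standard normals, $\Phi(g)=\Phi_m$.

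*Upper bound.* We follow the usual proof of the multiplier inequality [16, Section 2.9]. For $u\in(0,1]$, place signed Poisson points in the square, with mean $u$ per cell. Let $\zeta$ be the array of cell sums. Staircases are down-sets, so (11) and the Cauchy–Schwarz and Jensen inequalities give
$$\Phi(\zeta)\le C\sqrt u\,m\log^{3/4}(2m).$$

Let $\xi^u$ have independent entries that equal $+1$ and $-1$ with probability $u/2$ each, and $0$ otherwise. A cell contains exactly one point with probability $ue^{-u}\le u$. In such a cell, set $\xi^u=\zeta$. In the other cells, draw $\xi^u$ independently and symmetrically, with the probabilities that give it the correct law. Then $\mathbb E[\zeta\mid\xi^u]=e^{-u}\xi^u$, so $\Phi(\xi^u)\le e\,\Phi(\zeta)$ by Jensen's inequality.

Entry by entry, $g=\int_0^\infty\operatorname{sign}(g)\mathbf1\{|g|>y\}\,dy$. With $u(y)=\Pr(|g_{11}|>y)$, we conclude that
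$$\Phi_m\le\int_0^\infty\Phi(\xi^{u(y)})\,dy\le Cm\log^{3/4}(2m)\int_0^\infty\sqrt{u(y)}\,dy.$$
The last integral is a finite constant.

*Lower bound.* Let $m\ge2$ and $n=\lceil m^2\log m\rceil$. Let $N^*$ be the largest number of points in a cell. The exponential moment of a binomial variable gives
$$\mathbb EN^*\le2\log m+(e-1)n/m^2\le C\log m.$$

The cells contained in a down-set form a staircase. On each diagonal $\{(i,p):i-p=\text{constant}\}$, at most one cell meets the down-set without being contained in it. Replacing the down-set by its staircase thus changes the sum of signs by at most $2mN^*$.

Condition on the positions of the points. By Jensen's inequality, replacing each sign by $\sqrt{\pi/2}$ times an independent standard normal can only increase the expected maximum. So can adding independent normal noise to each cell until all cells have variance $\pi N^*/2$. Together with (11), this gives
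$$c\,m\log^{5/4}m\le\Delta_n\le\sqrt{\pi/2}\;\mathbb E\sqrt{N^*}\;\Phi_m+2m\,\mathbb EN^*\le C\sqrt{\log m}\;\Phi_m+Cm\log m.$$
Hence $\Phi_m\ge c\,m\log^{3/4}m$ for all large $m$. The remaining values of $m$ are covered by $\Phi_m\ge\mathbb Eg_{11}^+>0$. ■

### B. Stationary Policies

The lower bounds cover stationary policies as a special case. For the upper bounds, let $\pi$ be a full-speed policy that uses $G$ and has $\bar N(\pi)<\infty$. We apply the standard occupation measure argument.

Let $p_T(\mathbf n)$ be the expected fraction of $[0,T]$ spent in queue-length state $\mathbf n$. Let $f_T(\mathbf n,i,j)$ be the expected number of demands per unit time that arrive at $i$, find state $\mathbf n$, and are sent to $j$. Then $\sum_jf_T(\mathbf n,i,j)=\lambda_ip_T(\mathbf n)$. The distributions $p_T$ are tight. Along a subsequence, $(p_T,f_T)$ therefore converges to a pair $(p,f)$, where $p$ is a probability distribution. By Fatou's lemma, its mean total queue length is at most $\bar N(\pi)$.

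Define a stationary full-speed policy by
$$\alpha_{ij}(\mathbf n)=\frac{f(\mathbf n,i,j)}{\lambda_ip(\mathbf n)},$$
with no routing where $p(\mathbf n)=0$. This policy uses $G$. Under $\pi$, the numbers of entries into and exits from any state differ by at most one, so $p$ satisfies the balance equations of the new policy. Its transition rates are bounded, and the empty state can be reached from every state. Thus $p$ is its limiting distribution from an empty start, and its mean queue length is at most $\bar N(\pi)$. By (2), all our heavy-traffic upper bounds hold for stationary policies.
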